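# Detecting Stubborn Agents and Estimating Their Influence from Few Random Discussions in Sparse Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Raineri, Ravazzi, Como and Fagnani showed that the stubborn agents of a French–DeGroot network, and the matrix of their influences, can be recovered from noisy equilibrium opinions. Their theorem needs at least as many discussions as there are stubborn agents. We show that, for random opinions, the relevant quantity is the out-degree instead.**

**We consider an unknown network of $n$ agents in which each regular agent listens to at most $d$ others and is influenced by at least two stubborn agents. The stubborn opinions are drawn independently of the network. If they have a density and there is no noise, $d$ discussions determine the stubborn set and the influence matrix almost surely, whereas $d-1$ do not suffice in general. If they are i.i.d. sub-Gaussian, $O(d\log(en/d))$ discussions give exact detection under adversarial noise of the order of the identifiability margin. Each column of the influence matrix is then estimated with an error proportional to the noise, with a factor controlled by a random-walk absorption time. For Gaussian opinions, $d\ge4$, a constant margin and sufficiently many agents, our error bound is minimax optimal up to a factor $O(\sqrt{\log n})$. The estimator solves convex programs whose size is polynomial for fixed $d$.**

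***Index Terms*—Opinion dynamics; Stubborn agents; Identification; Convex optimization; Sample complexity.**

## I. Introduction

A few people or automated accounts that never change their position can steer the opinions of a whole community. An analyst would like to know who they are and how much each of them weighs on everybody else. Often the only data are the opinions reached at the end of past discussions, and these are few compared with the size of the community.

Raineri, Ravazzi, Como and Fagnani [1] study this question in the French–DeGroot model. Their main theorem gives exact detection of the $k$ stubborn agents, and an error bound for the influence matrix, when the noise is small and the matrix of stubborn opinions has rank $k$. The number $m$ of discussions must therefore be at least $k$. If a fixed fraction of the agents is stubborn, as in their Example 1, then $m$ grows linearly with the population.

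Algebraically, the problem is a separable matrix factorization. Arora et al. [3] detect the generating columns by their distance from the convex hull of the other columns, and the noise tolerance of this and related methods is analyzed in [4]–[6]. In particular, Mizutani [5] proves exact detection under spectral-norm noise when the rank is $k$. Some of these methods detect without a rank assumption, but the coefficients, which here are the influences, are then no longer determined by the linear equations. Nadisic et al. [7] treat the rank-deficient case when the coefficient matrix is sparse. Influence matrices, however, are typically dense even on sparse graphs.

Another line of work reconstructs the network itself. Wai, Scaglione and Leshem [8] assume that the stubborn agents and their links are known, and they use $m\ge k$ discussions. Ravazzi, Tempo and Dabbene [9] use few topics in the Friedkin–Johnsen model, but they observe the initial opinions as well as the final ones.

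In this paper we exploit the sparsity of the network without identifying it. A regular agent's opinion is an average of those of its neighbors. Few random discussions are enough to certify all short averaging relations at once. A certified relation need not be a row of the true network, but it remains approximately valid on every other topic. We obtain the influences by chaining certified relations, using as little total weight as possible.

We make three contributions, all for networks in which each regular agent has at most $d$ out-neighbors and is influenced by at least two stubborn agents.

1. We prove a deterministic theorem in which the rank assumption is replaced by a restricted singular value. With $d=n-1$, which allows every graph, it yields both conclusions of [1, Theorem 1] under a weaker noise condition.
2. For random stubborn opinions, we reduce the number of discussions from $k$ to $d$ without noise, and to $O(d\log(en/d))$ with noise. For bounded degree and $k$ proportional to $n$, the reduction is from linear to constant and to logarithmic, respectively.
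3. For Gaussian opinions, we prove lower bounds on the number of discussions and on the estimation error, and a limit on the tolerable noise. They hold for every estimator.

Several ingredients are borrowed. The detection step is the hull test of [3], [4], restricted to sparse combinations as in [7]. The estimation step minimizes an atomic gauge [10] and can be read as an occupation-measure program for a constrained Markov decision process [11]. Certifying sparse relations is in the spirit of compressed sensing with coherent dictionaries [12], and our probabilistic tool is the deviation inequality of [13]. To our knowledge, the recovery of a dense influence matrix at the noise level from $m\ll k$ discussions is new, as is its nearly sharp dependence on the absorption time.

## II. Detection and influence estimation with few discussions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The $k$-th singular value $\sigma_k(\boldsymbol M)$ is zero if $\boldsymbol M$ has fewer than $k$ rows. The submatrix $\boldsymbol M_{\mathcal J}$ collects the columns in $\mathcal J$, and $\boldsymbol M_{\mathcal I\mathcal J}$ also restricts the rows to $\mathcal I$. The set of probability vectors supported in $\mathcal J$ is $\Sigma(\mathcal J)$, and $\boldsymbol e_v$ is a coordinate vector. Vectors are padded with zeros when needed. Logarithms are natural.

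### A. Opinion dynamics model

The set $\mathcal V$ of $n$ agents is split into a set $\mathcal S^*$ of $k$ stubborn agents and a nonempty set $\mathcal R^*$ of regular agents. Stubborn opinions are constant. A regular agent $v$ updates by $x_v(t+1)=\sum_jP_{vj}x_j(t)$, where $\boldsymbol P$ is row stochastic. We assume that $\mathcal S^*$ can be reached from every regular agent. Deleting self-loops and renormalizing does not change the equilibrium, so we assume that regular agents have none.

The opinions converge [2]. The limit opinion of $v\in\mathcal R^*$ is an average of the stubborn opinions, with weights given by the column $\boldsymbol\gamma_v^*\in\Sigma(\mathcal S^*)$ of the *influence matrix*

$$\boldsymbol\Gamma^*=(\boldsymbol G\boldsymbol P_{\mathcal R^*\mathcal S^*})^\top,\qquad \boldsymbol G=(\boldsymbol I-\boldsymbol P_{\mathcal R^*\mathcal R^*})^{-1}\ge0. \tag{1}$$

The row sum $\tau_v=\sum_jG_{vj}$ is the *absorption time*, that is, the expected number of steps that the random walk from $v$ takes to reach $\mathcal S^*$.

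*Assumption 1:* The margin $\mu=1-\max_{s,v}\Gamma^*_{sv}$ is positive.

*Assumption 2:* Every regular agent has at most $d$ out-neighbors, where $d\le n-1$ is known.

Assumption 1 says that every regular agent is influenced by at least two stubborn agents. In [1], two entries of each column of $\boldsymbol\Gamma^*$ are required to be at least $\delta>0$, which gives $\mu\ge\delta$ and $\delta\le1/2$. Assumption 2 does not limit the number of followers of an agent, and it always holds with $d=n-1$.

### B. Stubborn agent detection and influence estimation

Let $\boldsymbol X\in\mathbb R^{m\times\mathcal V}$ contain the equilibrium opinions of $m$ discussions. Define $\boldsymbol H\in\mathbb R^{\mathcal S^*\times\mathcal V}$ by $\boldsymbol H_{\mathcal S^*}=\boldsymbol I$ and $\boldsymbol H_{\mathcal R^*}=\boldsymbol\Gamma^*$. We observe $\boldsymbol Y$, where

$$\boldsymbol Y=\boldsymbol X+\boldsymbol\Xi,\qquad \boldsymbol X=\boldsymbol X_{\mathcal S^*}\boldsymbol H,\qquad \max_v\|\boldsymbol\Xi\boldsymbol e_v\|\le\eta. \tag{2}$$

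The noise is otherwise arbitrary and may depend on $\boldsymbol X$. The bound in (2) is weaker than the bound $\|\boldsymbol\Xi\|\le\eta$ used in [1].

The candidate averaging relations for agent $v$ are

$$\mathcal Z_v=\{\boldsymbol e_v-\boldsymbol p:\ \boldsymbol p\in\Sigma(\mathcal V\setminus\{v\}),\ |\operatorname{supp}\boldsymbol p|\le d\}.$$

Let $\mathcal Z=\bigcup_v\mathcal Z_v$. For a tolerance $\varepsilon\ge0$, the *certified* relations are

$$\mathcal A=\{\boldsymbol z\in\mathcal Z:\|\boldsymbol Y\boldsymbol z\|\le\varepsilon\}.$$

*Problem 1 (Detection and estimation):* Set $\widehat{\mathcal S}=\{v:\mathcal Z_v\cap\mathcal A=\emptyset\}$. For each $v\notin\widehat{\mathcal S}$, let $\widehat{\boldsymbol\gamma}_v$ be the vector $\boldsymbol g$ in any solution of

$$\min_{t\ge0,\ \boldsymbol g\in\Sigma(\widehat{\mathcal S})}t\quad\text{s.t.}\quad\|\boldsymbol Y(\boldsymbol e_v-\boldsymbol g)\|\le\varepsilon,\qquad\boldsymbol e_v-\boldsymbol g\in t\operatorname{conv}\mathcal A. \tag{3}$$

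Only $d$ and $\varepsilon$ have to be supplied. The minimization matters: agents with similar opinions can explain one another, so a network that merely fits the data may have an arbitrarily long absorption time.

Both steps reduce to convex programs. There are $n\binom{n-1}{d}$ pairs $(j,\mathcal J)$ with $j\notin\mathcal J$ and $|\mathcal J|=d$. Detection requires one least-squares problem over $\Sigma(\mathcal J)$ for each pair. For (3), introduce a vector $\boldsymbol f_{j\mathcal J}\ge0$ supported in $\mathcal J$, with total mass $t_{j\mathcal J}$. The last constraint in (3) becomes

$$\boldsymbol e_v-\boldsymbol g=\sum_{j,\mathcal J}(t_{j\mathcal J}\boldsymbol e_j-\boldsymbol f_{j\mathcal J}),\qquad t=\sum_{j,\mathcal J}t_{j\mathcal J},\qquad\|\boldsymbol Y(t_{j\mathcal J}\boldsymbol e_j-\boldsymbol f_{j\mathcal J})\|\le\varepsilon t_{j\mathcal J}.$$

This is a second-order cone program. Its size is polynomial for fixed $d$, and also for $d=n-1$.

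## III. Theoretical analysis

Assumptions 1 and 2 are in force throughout this section. All our guarantees come from the following description of the error.

*Lemma 1:*

(i) If $s\in\mathcal S^*$ and $\boldsymbol z\in\mathcal Z_s$, then $\boldsymbol H\boldsymbol z=\lambda(\boldsymbol e_s-\boldsymbol q)$ with $\lambda\ge\mu$ and $\boldsymbol q\in\Sigma(\mathcal S^*\setminus\{s\})$. In particular, $\|\boldsymbol H\boldsymbol z\|\ge\mu$.

(ii) Suppose that $\varepsilon\ge2\eta$, and that $\|\boldsymbol X\boldsymbol z\|>\varepsilon+2\eta$ for all $s\in\mathcal S^*$ and $\boldsymbol z\in\mathcal Z_s$. Then $\widehat{\mathcal S}=\mathcal S^*$, and (3) has a solution for every $v\in\mathcal R^*$. For every solution, the error $\boldsymbol h_v=\boldsymbol\gamma_v^*-\widehat{\boldsymbol\gamma}_v$ satisfies

$$\|\boldsymbol X_{\mathcal S^*}\boldsymbol h_v\|\le\varepsilon+2\eta, \tag{4}$$

$$\boldsymbol h_v\in\tau_v\operatorname{conv}\{\boldsymbol H\boldsymbol z:\ \boldsymbol z\in\mathcal Z,\ \|\boldsymbol X\boldsymbol z\|\le\varepsilon+2\eta\}. \tag{5}$$

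*Proof:* See Appendix A. ∎

For $\mathcal J\subseteq\mathcal V$ with $|\mathcal J|=d+1$, define

$$E_{\mathcal J}=\{\boldsymbol H\boldsymbol z:\operatorname{supp}\boldsymbol z\subseteq\mathcal J,\ \boldsymbol 1^\top\boldsymbol z=0\}.$$

These subspaces have dimension at most $d$, depend only on the network, and cover $\boldsymbol H\mathcal Z$. Thus $\boldsymbol X_{\mathcal S^*}$ only has to be injective on each of them, rather than on all of $\mathbb R^k$.

*Proposition 1 (Noise-free case):* Fix the network, and let $\boldsymbol X_{\mathcal S^*}$ have a density on $\mathbb R^{m\times k}$. If $m\ge d$ and $\eta=\varepsilon=0$, then Problem 1 returns $(\mathcal S^*,\boldsymbol\Gamma^*)$ almost surely.

*Proof:* Let the columns of $\boldsymbol B$ be a basis of a nonzero $E_{\mathcal J}$. Since $m\ge\dim E_{\mathcal J}$, the polynomial $\det(\boldsymbol B^\top\boldsymbol X_{\mathcal S^*}^\top\boldsymbol X_{\mathcal S^*}\boldsymbol B)$ in the entries of $\boldsymbol X_{\mathcal S^*}$ is not identically zero. Hence $\boldsymbol X_{\mathcal S^*}$ is almost surely injective on all the $E_{\mathcal J}$. On this event, $\boldsymbol X\boldsymbol z=0$ implies $\boldsymbol H\boldsymbol z=0$ for $\boldsymbol z\in\mathcal Z$. Lemma 1(i) then verifies the hypothesis of Lemma 1(ii), and the set in (5) is $\{0\}$. ∎

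To quantify injectivity, let the *restricted singular value* $\sigma_{(d)}$ be the largest number such that

$$\|\boldsymbol X\boldsymbol z\|\ge\sigma_{(d)}\|\boldsymbol H\boldsymbol z\|\quad\text{for all }\boldsymbol z\in\mathcal Z.$$

We always have $\sigma_{(d)}\ge\sigma_k(\boldsymbol X_{\mathcal S^*})$, and $\sigma_{(d)}$ can be large when $\sigma_k(\boldsymbol X_{\mathcal S^*})=0$.

*Theorem 1 (Deterministic opinions):* If

$$\eta<\frac{\mu\sigma_{(d)}}4,\qquad 2\eta\le\varepsilon<\mu\sigma_{(d)}-2\eta, \tag{6}$$

then $\widehat{\mathcal S}=\mathcal S^*$ and, with the convention $1/0=\infty$,

$$\|\widehat{\boldsymbol\gamma}_v-\boldsymbol\gamma_v^*\|\le(\varepsilon+2\eta)\min\left\{\frac{\tau_v}{\sigma_{(d)}},\frac1{\sigma_k(\boldsymbol X_{\mathcal S^*})}\right\}\quad\text{for all }v\in\mathcal R^*. \tag{7}$$

*Proof:* See Appendix B. ∎

*Remark 1 (The full-rank case):* Suppose that $\sigma=\sigma_k(\boldsymbol X_{\mathcal S^*})>0$, and put $\Delta=\|\boldsymbol X_{\mathcal R^*}\|/\sigma$. The noise condition of [1, Theorem 1] is

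$$\|\boldsymbol\Xi\|\le\frac{\delta\,\sigma_k(\boldsymbol X)}{2(1+\Delta)\,(4-\delta+4\Delta(1-\delta))}.$$

We have $\|\boldsymbol\Gamma^*\|\le\Delta$, so $\sigma_k(\boldsymbol X)\le\sigma\|\boldsymbol H\|\le\sigma(1+\Delta)$. Since $\delta\le1/2$, the right-hand side above is at most $\delta\sigma/(7+4\Delta)$. Theorem 1 with $d=n-1$ needs only $\eta<\mu\sigma/4$, which is larger by a factor of at least $\Delta+7/4$. It also covers the condition $\|\boldsymbol\Xi\|<(1-\max_v\|\boldsymbol\gamma_v^*\|)\sigma/4$ of [5]. In this case our detection step is the known hull test.

The spectral error bound of [1] is retained under our weaker condition. Once $\mathcal S^*$ is found, take any $\varepsilon'\ge\|\boldsymbol\Xi\|(1+\Delta)$. As in [1], let $\widetilde{\boldsymbol\Gamma}$ have minimum norm among the matrices with entries in $[0,1]$ and $\|\boldsymbol Y_{\mathcal R^*}-\boldsymbol Y_{\mathcal S^*}\boldsymbol\Gamma\|\le\varepsilon'$. The matrix $\boldsymbol\Gamma^*$ is feasible, so $\|\widetilde{\boldsymbol\Gamma}\|\le\Delta$. The triangle inequality then gives $\sigma\|\widetilde{\boldsymbol\Gamma}-\boldsymbol\Gamma^*\|\le\varepsilon'+\|\boldsymbol\Xi\|(1+\Delta)$.

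Our main result concerns random opinions and allows $m\ll k$. We write $\eta=\xi\sqrt m$, so that $\xi$ bounds the root-mean-square noise on each agent.

*Theorem 2 (Random opinions):* Fix the network. Let the entries of $\boldsymbol X_{\mathcal S^*}$ be i.i.d. with unit variance, arbitrary mean, and sub-Gaussian norm at most $K$ after centering. There is a constant $C$, depending only on $K$, with the following property. For $u\ge1$, set

$$\alpha=C\,\frac{\log k+u}m,\qquad\beta=C\,\frac{d\log(en/d)+u}m.$$

With probability at least $1-2e^{-u}$, the following statements hold for all $\xi<\mu/8$ and all noise matrices satisfying (2) with $\eta=\xi\sqrt m$, when Problem 1 is solved with $\varepsilon=2\xi\sqrt m$.

(i) If $\alpha\le1/4$, then $\widehat{\mathcal S}=\mathcal S^*$ and $\|\widehat{\boldsymbol\gamma}_v-\boldsymbol\gamma_v^*\|\le4\xi+\sqrt\alpha$ for all $v\in\mathcal R^*$.

(ii) If $\beta\le1/4$, then $\widehat{\mathcal S}=\mathcal S^*$, $\sigma_{(d)}\ge\sqrt m/2$, and

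$$\|\widehat{\boldsymbol\gamma}_v-\boldsymbol\gamma_v^*\|\le4\xi+\min\left\{8\xi\tau_v\sqrt\beta,\ \sqrt\alpha\right\}\quad\text{for all }v\in\mathcal R^*. \tag{8}$$

*Proof:* See Appendix C. ∎

Part (i) holds on every graph, with $d=n-1$. It combines the hull test with the classical $M^*$ estimate (see [13, Sec. 2.4]), and its error bound does not vanish with the noise. The bound (8) does vanish with the noise. It also improves on (7), since the absorption time is discounted by the factor $\sqrt\beta$.

The norm in (8) has a direct meaning. It is the root-mean-square error in predicting the final opinion of $v$ from the stubborn opinions on a new topic.

*Example 1:* Consider an undirected connected $d$-regular graph with uniform weights, whose random-walk matrix has second eigenvalue $1-g$. Let $k=\theta n$, and let the stubborn agents be placed in any way that satisfies Assumption 1. For $\boldsymbol f$ supported in $\mathcal R^*$,

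$$\boldsymbol f^\top\boldsymbol P_{\mathcal R^*\mathcal R^*}\boldsymbol f\le(1-g)\|\boldsymbol f\|^2+g\,(\boldsymbol 1^\top\boldsymbol f)^2/n\le(1-g\theta)\|\boldsymbol f\|^2,$$

where the last step uses Cauchy–Schwarz and $g\ge0$. Hence $\|\boldsymbol G\|\le1/(g\theta)$, and the root mean square of the $\tau_v$ is at most $1/(g\theta)$.

Let the opinions be as in Theorem 2, and let the noise entries be i.i.d. $N(0,\xi_0^2)$ with $\xi_0<\mu/16$. If $m\ge4\log n$, then (2) holds with $\eta=2\xi_0\sqrt m$ with probability at least $1-1/n$. Take $u=\log n$. Then $m=O(d\log n)$ discussions give, with probability at least $1-3/n$, exact detection and

$$\frac{\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma^*\|_F}{\sqrt{|\mathcal R^*|}}\le8\xi_0\left(1+\frac1{g\theta}\right),$$

where $\widehat{\boldsymbol\Gamma}$ has columns $\widehat{\boldsymbol\gamma}_v$. The theorem of [1] does not apply until $m\ge\theta n$.

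*Remark 2 (The network need not be identifiable):* Suppose that two regular agents have the same neighbors and weights. A third agent can then move weight between them without changing any equilibrium, so no number of discussions determines $\boldsymbol P$. Our results still apply to such networks.

## IV. Limits of any estimator

In this section $\boldsymbol X_{\mathcal S^*}$ has i.i.d. standard Gaussian entries. An estimator is any measurable function of $\boldsymbol Y$, and except in part (iii) it may also be told $\mathcal S^*$. The noise may depend on the network and on $\boldsymbol X_{\mathcal S^*}$, subject to (2) with $\eta=\xi\sqrt m$. We write $\mathrm{err}=\max_{v\in\mathcal R^*}\|\widehat{\boldsymbol\gamma}_v-\boldsymbol\gamma_v^*\|$.

*Theorem 3:*

(i) Let $d\ge2$, $m<d$ and $\xi=0$. No estimator recovers $\boldsymbol\Gamma^*$ almost surely on every network satisfying Assumptions 1 and 2.

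(ii) Let $d\ge2$, $k\ge4d$, $\Lambda\ge1$ and $\xi=1/(2\Lambda\sqrt d)$. Suppose that an estimator achieves $\mathrm{err}\le\Lambda\xi$ with probability at least $2/3$, for all admissible noise, on every network with $k$ stubborn agents, out-degree at most $d$, $\mu\ge1/2$ and all $\tau_v=1$. Then

$$m\log(1+8\Lambda)\ge\frac d2\log\frac k{4d}-1.$$

(iii) Let $0<\mu_0\le1/2$ and $\xi\ge\sqrt2\mu_0$. For every $m$ and every estimator, there are a network with out-degree $2$ and margin $\mu_0$, and admissible noise, such that $\widehat{\mathcal S}\ne\mathcal S^*$ with probability at least $1/3$.

(iv) Let $m\ge d\ge4$, $\bar\tau\ge1$ and $\xi\le1/2$. For every estimator, there are a network with at most $12m$ agents, out-degree at most $d$, $\mu\ge1/4$ and all $\tau_v\le\bar\tau$, and admissible noise, such that with probability at least $1/3$

$$\mathrm{err}\ge c\left(\xi+\min\left\{\xi\bar\tau\sqrt{\frac dm},\ \frac1{\sqrt m}\right\}\right). \tag{9}$$

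Here $c>0$ is an absolute constant.

*Proof:* See Appendices D and E. ∎

Part (i) shows that Proposition 1 is sharp. Part (ii) shows that the order $d\log(n/d)$ in Theorem 2(ii) is necessary when $k$ is proportional to $n$ and $k/d$ is large. Part (iii) shows that the condition $\xi<\mu/8$ is optimal up to a constant.

For part (iv), consider the networks with at most $n$ agents, out-degree at most $d$, $\mu\ge1/4$ and all $\tau_v\le\bar\tau$. Suppose that $d\ge4$, $n\ge12m$, $\xi<1/32$, and $\beta\le1/4$ for $u=2$. Then (8) and (9) determine the minimax error over this class up to a factor $O(\sqrt{\log n})$. In particular, the linear dependence on the absorption time cannot be removed.

## V. Concluding remarks

The rank assumption of [1] is not needed when the network is sparse and the stubborn opinions are random. The out-degree then governs the number of discussions, and the absorption time governs the amplification of noise.

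Some limitations remain. The probabilistic guarantees require the network to be independent of the opinions. For $m<k$, we control the error column by column rather than in spectral norm. The size of our programs grows like $n^{O(d)}$, and we do not know whether (8) can be attained in time polynomial in both $n$ and $d$. A factor $\sqrt{\log n}$ separates (8) from (9). We have not tested the estimator numerically.

## Appendix

### A. Proof of Lemma 1

(i) Write $\boldsymbol z=\boldsymbol e_s-\boldsymbol p$. The vector $\boldsymbol H\boldsymbol p$ belongs to $\Sigma(\mathcal S^*)$. Since $p_s=0$,

$$(\boldsymbol H\boldsymbol p)_s=\sum_{j\in\mathcal R^*}p_j\Gamma^*_{sj}\le1-\mu.$$

Put $\lambda=1-(\boldsymbol H\boldsymbol p)_s\ge\mu$. Then $\boldsymbol H\boldsymbol p=(1-\lambda)\boldsymbol e_s+\lambda\boldsymbol q$ for some $\boldsymbol q\in\Sigma(\mathcal S^*\setminus\{s\})$, which proves the claim.

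(ii) If $\boldsymbol z$ is a difference of two probability vectors, then (2) gives

$$\|\boldsymbol\Xi\boldsymbol z\|\le\eta\|\boldsymbol z\|_1\le2\eta. \tag{10}$$

For $j\in\mathcal R^*$, let $\boldsymbol p_j$ be row $j$ of $\boldsymbol P$, written as a column, and put $\boldsymbol z_j=\boldsymbol e_j-\boldsymbol p_j\in\mathcal Z_j$. By (1), $\boldsymbol H\boldsymbol z_j=0$. Hence $\|\boldsymbol Y\boldsymbol z_j\|\le2\eta\le\varepsilon$, so $\boldsymbol z_j\in\mathcal A$ and $j\notin\widehat{\mathcal S}$. For $s\in\mathcal S^*$ and $\boldsymbol z\in\mathcal Z_s$, the hypothesis and (10) give $\|\boldsymbol Y\boldsymbol z\|>\varepsilon$. Thus $\widehat{\mathcal S}=\mathcal S^*$.

Next, for $v\in\mathcal R^*$ we have

$$\boldsymbol e_v-\boldsymbol\gamma_v^*=\sum_{j\in\mathcal R^*}G_{vj}\boldsymbol z_j. \tag{11}$$

On the coordinates in $\mathcal R^*$, this is row $v$ of the identity $\boldsymbol G(\boldsymbol I-\boldsymbol P_{\mathcal R^*\mathcal R^*})=\boldsymbol I$. On the coordinates in $\mathcal S^*$, it is the definition (1).

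The coefficients in (11) are nonnegative and sum to $\tau_v$, so $\boldsymbol e_v-\boldsymbol\gamma_v^*\in\tau_v\operatorname{conv}\mathcal A$. Moreover, $\boldsymbol X(\boldsymbol e_v-\boldsymbol\gamma_v^*)=0$, so (10) gives $\|\boldsymbol Y(\boldsymbol e_v-\boldsymbol\gamma_v^*)\|\le\varepsilon$. Therefore $(t,\boldsymbol g)=(\tau_v,\boldsymbol\gamma_v^*)$ is feasible in (3). Since $\mathcal A$ is compact, the minimum is attained at some $\hat t\le\tau_v$.

For any solution, $\boldsymbol h_v=\boldsymbol H(\boldsymbol e_v-\widehat{\boldsymbol\gamma}_v)$. The first constraint in (3) and (10) give (4). The second constraint gives

$$\boldsymbol h_v\in\hat t\operatorname{conv}(\boldsymbol H\mathcal A)\subseteq\tau_v\operatorname{conv}(\boldsymbol H\mathcal A),$$

where the inclusion holds because $0=\boldsymbol H\boldsymbol z_v\in\boldsymbol H\mathcal A$. Finally, (10) shows that $\|\boldsymbol X\boldsymbol z\|\le\varepsilon+2\eta$ on $\mathcal A$. This proves (5). ∎

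### B. Proof of Theorem 1

For $s\in\mathcal S^*$ and $\boldsymbol z\in\mathcal Z_s$, Lemma 1(i) and (6) give $\|\boldsymbol X\boldsymbol z\|\ge\mu\sigma_{(d)}>\varepsilon+2\eta$. So Lemma 1(ii) applies. Each vector $\boldsymbol H\boldsymbol z$ in (5) has norm at most $(\varepsilon+2\eta)/\sigma_{(d)}$, which gives the first bound in (7). The second bound follows from (4). ∎

### C. Proof of Theorem 2

We use [13, Theorem 1.4], which states the following. Let $\boldsymbol A$ have $m$ independent isotropic rows of sub-Gaussian norm at most $K'$, and let $\mathcal U$ be a fixed bounded set. With probability at least $1-e^{-u}$,

$$\sup_{\boldsymbol x\in\mathcal U}\big|\|\boldsymbol A\boldsymbol x\|-\sqrt m\|\boldsymbol x\|\big|\le C_0K'^2\Big(w(\mathcal U)+\sqrt u\sup_{\boldsymbol x\in\mathcal U}\|\boldsymbol x\|\Big). \tag{12}$$

Here $C_0$ is an absolute constant, and $w(\mathcal U)=\mathbb E\sup_{\boldsymbol x\in\mathcal U}\langle\boldsymbol\zeta,\boldsymbol x\rangle$ for a standard Gaussian vector $\boldsymbol\zeta$.

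Let $\boldsymbol A$ be $\boldsymbol X_{\mathcal S^*}$ with the common mean subtracted from every entry. Its rows are isotropic, with $K'$ at most an absolute multiple of $K$. We apply (12) to the sets

$$\mathcal D=\Sigma(\mathcal S^*)-\Sigma(\mathcal S^*),\qquad\mathcal K=\operatorname{conv}\bigcup_{|\mathcal J|=d+1}\{\boldsymbol x\in E_{\mathcal J}:\|\boldsymbol x\|\le1\}.$$

Both sets are deterministic. Since $\boldsymbol H$ is column stochastic, both consist of vectors whose entries sum to zero. Hence $\boldsymbol A\boldsymbol x=\boldsymbol X_{\mathcal S^*}\boldsymbol x$ on them.

The set $\mathcal D$ has radius $\sqrt2$, and $w(\mathcal D)\le2\sqrt{2\log k}$. The set $\mathcal K$ has radius at most $1$, and $w(\mathcal K)=\mathbb E\max_{\mathcal J}\|\boldsymbol\Pi_{\mathcal J}\boldsymbol\zeta\|$, where $\boldsymbol\Pi_{\mathcal J}$ is the orthogonal projection onto $E_{\mathcal J}$. Each of these norms is a 1-Lipschitz function of $\boldsymbol\zeta$ with mean at most $\sqrt d$. Gaussian concentration therefore gives

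$$w(\mathcal K)\le\sqrt d+\sqrt{2\log\tbinom n{d+1}}\le3\sqrt{d\log(en/d)}.$$

For a suitable $C$, with probability at least $1-2e^{-u}$ we thus have

$$\|\boldsymbol X_{\mathcal S^*}\boldsymbol x\|\ge\sqrt m\,(\|\boldsymbol x\|-\sqrt\alpha)\quad\text{for all }\boldsymbol x\in\mathcal D, \tag{13}$$

$$\|\boldsymbol X_{\mathcal S^*}\boldsymbol x\|\ge\sqrt m\,(\|\boldsymbol x\|-\sqrt\beta)\quad\text{for all }\boldsymbol x\in\mathcal K. \tag{14}$$

This event does not involve the noise. We work on it from now on, and note that $\varepsilon+2\eta=4\xi\sqrt m$.

(i) Let $s\in\mathcal S^*$ and $\boldsymbol z\in\mathcal Z_s$. In Lemma 1(i), the vector $\boldsymbol e_s-\boldsymbol q$ lies in $\mathcal D$ and has norm at least $1$. So (13) gives

$$\|\boldsymbol X\boldsymbol z\|\ge\mu\sqrt m/2>4\xi\sqrt m,$$

and Lemma 1(ii) applies. Since $\boldsymbol h_v\in\mathcal D$, (4) and (13) give $\|\boldsymbol h_v\|\le4\xi+\sqrt\alpha$.

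(ii) We have $d\log(en/d)\ge\log(en)\ge\log k$. So $\alpha\le\beta$, and part (i) applies. Using (14) for the unit vectors of each $E_{\mathcal J}$ gives $\sigma_{(d)}\ge\sqrt m/2$.

Every vector $\boldsymbol H\boldsymbol z$ in (5) thus has norm at most $8\xi$ and lies in some $E_{\mathcal J}$. Consequently $\boldsymbol h_v=8\xi\tau_v\boldsymbol x$ for some $\boldsymbol x\in\mathcal K$. We now use (14) a second time, for this $\boldsymbol x$. Together with (4), it yields

$$4\xi\sqrt m\ge\|\boldsymbol X_{\mathcal S^*}\boldsymbol h_v\|\ge\sqrt m\,\big(\|\boldsymbol h_v\|-8\xi\tau_v\sqrt\beta\big).$$

Combining this with part (i) proves (8). ∎

### D. Proof of Theorem 3, parts (i)–(iii)

(i) An estimator can ignore discussions, so it suffices to treat $m=d-1$. Take $d+1$ stubborn agents and one regular agent. The weight vector $\boldsymbol\gamma$ of the regular agent lies in the relative interior of a facet of $\Sigma=\Sigma(\mathcal S^*)$. These networks satisfy both assumptions.

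Suppose that an estimator is almost surely correct for each such $\boldsymbol\gamma$. By Fubini's theorem, we can fix $\boldsymbol X_{\mathcal S^*}$ with two properties:

- the estimator is correct for almost every $\boldsymbol\gamma$ on each facet;
- the $d\times(d+1)$ matrix obtained by appending the row $\boldsymbol 1^\top$ to $\boldsymbol X_{\mathcal S^*}$ has no vanishing maximal minor.

The kernel of that matrix is spanned by a vector $\boldsymbol w$ with zero sum and no zero entry. Projection along $\boldsymbol w$ is an affine isomorphism on the affine hull of each facet. So the boundary points that are not correctly recovered project to a null set, while the interior of $\Sigma$ projects to an open set. Hence some line in direction $\boldsymbol w$ meets the boundary in two distinct points that are both correctly recovered. These two points produce the same data, a contradiction.

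(ii) We use a counting argument of the kind in [14], with the packing used in [15]. A uniformly random $d$-subset of $\mathcal S^*$ meets a given $d$-subset in at least $d/2$ points with probability at most $2^d(d/k)^{d/2}$. Greedy selection thus gives a family $\mathcal F$ of at least $(k/(4d))^{d/2}$ such subsets, with pairwise intersections smaller than $d/2$.

Take one regular agent, whose weight vector $\boldsymbol\gamma$ is uniform on a member of $\mathcal F$. Distinct choices of $\boldsymbol\gamma$ are more than $1/\sqrt d=2\Lambda\xi$ apart.

By Markov's inequality, $\boldsymbol X_{\mathcal S^*}\boldsymbol\gamma$ lies in the ball of radius $2\sqrt{m/d}$ with probability at least $3/4$. This ball has a $\xi\sqrt m$-net with at most $(1+8\Lambda)^m$ points. Let the noise round $\boldsymbol X_{\mathcal S^*}\boldsymbol\gamma$ to the net when it lies in the ball, and be zero otherwise.

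For fixed $\boldsymbol X_{\mathcal S^*}$, each net point leads to success for at most one $\boldsymbol\gamma$. Averaging over $\mathcal F$ gives

$$\frac23\le\frac14+\frac{(1+8\Lambda)^m}{|\mathcal F|}.$$

The claim follows because $\log(12/5)<1$.

(iii) Take three agents and independent standard Gaussian vectors $\boldsymbol x,\boldsymbol x'\in\mathbb R^m$. In the first network, agents 1 and 3 are stubborn with opinions $\boldsymbol x$ and $\boldsymbol x'$. Agent 2 gives them the weights $1-\mu_0$ and $\mu_0$. In the second network, agents 1 and 2 exchange roles.

By Markov's inequality,

$$\Pr\big(\|\boldsymbol x-\boldsymbol x'\|^2\le8m\big)\ge3/4. \tag{15}$$

On this event, noise of column norm at most $\sqrt2\mu_0\sqrt m$ moves the columns of agents 1 and 2 to $\boldsymbol x+\mu_0(\boldsymbol x'-\boldsymbol x)/2$ in both networks. The data then coincide. So the estimator fails on one of the two networks with probability at least $3/8$. ∎

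### E. Proof of Theorem 3, part (iv)

We bound the error by each of the two terms in (9) separately. The larger of the two bounds is at least their average.

For the first term, take two stubborn agents with opinions $\boldsymbol x,\boldsymbol x'$, and one regular agent with weights $(1/2\pm t,\,1/2\mp t)$, where $t=\xi/\sqrt8$. On the event in (15), admissible noise moves the regular agent's column to $(\boldsymbol x+\boldsymbol x')/2$ for both choices of sign. The two weight vectors are at distance $\xi$. So $\mathrm{err}\ge\xi/2$ with probability at least $3/8$ for one of them.

For the second term, we build networks in which a walk mixes quickly among the regular agents but is absorbed slowly. Small noise can then hide the parameter-dependent differences between regular agents.

*Step 1: The networks.* Let $b=2\lfloor(d-2)/2\rfloor$, so that $b\ge\max\{2,2d/5\}$. Let $L$ be the least power of two such that $k=Lb\ge4m$. Then $L\ge4$ and $k<8m$.

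The regular agents are the residues modulo $L$. Let $\boldsymbol D$ be the de Bruijn transition matrix, which sends $i$ to $2i$ and to $2i+1$ with probability $1/2$ each. It is doubly stochastic. Each regular agent $i$ has its own block $\mathcal B_i$ of $b$ stubborn agents, grouped into pairs. There are $N=k/2\ge2m$ pairs in all, and $L+k<12m$ agents.

Put

$$a=\min\left\{\frac12,\ \frac{\xi\bar\tau\sqrt b}{21}\right\},$$

and draw $\boldsymbol\phi$ uniformly from $[-a,a]^N$, independently of $\boldsymbol X_{\mathcal S^*}$. Let $\boldsymbol\theta\in\mathbb R^{\mathcal S^*}$ take the values $(\phi_l,-\phi_l)$ on the $l$-th pair. Define

$$P_{ij}=(1-1/\bar\tau)D_{ij}\quad(j\in\mathcal R^*),\qquad P_{is}=\frac{1+\theta_s}{\bar\tau b}\quad(s\in\mathcal B_i).$$

The out-degree is at most $b+2\le d$, and every absorption time equals $\bar\tau$. Deleting the self-loops preserves $\boldsymbol\Gamma^*$ and can only shorten these times. By (1),

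$$\Gamma^*_{sv}=W_{vi}\,\frac{1+\theta_s}b\quad(s\in\mathcal B_i),\qquad\boldsymbol W=\frac1{\bar\tau}\sum_{t\ge0}(1-1/\bar\tau)^t\boldsymbol D^t. \tag{16}$$

The matrix $\boldsymbol W$ is doubly stochastic. In particular, $\Gamma^*_{sv}\le3/4$, so $\mu\ge1/4$.

Each row of $\boldsymbol D^t$ is uniform on $\min\{2^t,L\}$ points. Its Euclidean distance from $\boldsymbol 1/L$ is therefore at most $2^{-t/2}$. Summing over $t$ gives

$$\Big(\sum_i(W_{vi}-1/L)^2\Big)^{1/2}\le\frac{3.5}{\bar\tau}. \tag{17}$$

*Step 2: The noise.* Let $\boldsymbol\gamma_v^0$ be the column in (16) for $\boldsymbol\theta=0$, and put

$$\boldsymbol r_v=\boldsymbol\gamma_v^0+\boldsymbol\theta/k-\boldsymbol\gamma_v^*.$$

The entry of $\boldsymbol r_v$ at $s\in\mathcal B_i$ is $(1/L-W_{vi})\theta_s/b$. So (17) gives $\|\boldsymbol r_v\|\le3.5a/(\bar\tau\sqrt b)$.

By [16, Corollary 5.35], $\|\boldsymbol X_{\mathcal S^*}\|\le\sqrt m+\sqrt k+t$ with probability at least $1-2e^{-t^2/2}$. Taking $t=2\sqrt m$, the event $\mathcal E=\{\|\boldsymbol X_{\mathcal S^*}\|\le6\sqrt m\}$ has probability at least $1-2e^{-8}$.

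On $\mathcal E$, add the noise $\boldsymbol X_{\mathcal S^*}\boldsymbol r_v$ to the column of each regular agent $v$. Add no other noise. The choice of $a$ ensures that each noise column has norm at most $\xi\sqrt m$. On $\mathcal E$, the observed column of $v$ is $\boldsymbol X_{\mathcal S^*}(\boldsymbol\gamma_v^0+\boldsymbol\theta/k)$. Given $\boldsymbol X_{\mathcal S^*}$, the data thus depend on $\boldsymbol\phi$ only through its projection onto some $m$-dimensional subspace $F\subset\mathbb R^N$.

*Step 3: Reduction to estimating $\boldsymbol\phi$.* Since $\boldsymbol W$ is doubly stochastic, (16) gives

$$b\sum_v\boldsymbol\gamma_v^*=\boldsymbol 1+\boldsymbol\theta.$$

Let $\widehat{\boldsymbol\phi}$ consist of the first coordinate of each pair in $b\sum_v\widehat{\boldsymbol\gamma}_v-\boldsymbol 1$. Then

$$\|\widehat{\boldsymbol\phi}-\boldsymbol\phi\|\le k\cdot\mathrm{err}. \tag{18}$$

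*Step 4: A volume bound.* Fix $\boldsymbol X_{\mathcal S^*}$ in $\mathcal E$, and put $r=a\sqrt N/50$. Consider the set of $\boldsymbol\phi\in[-a,a]^N$ for which $\|\widehat{\boldsymbol\phi}-\boldsymbol\phi\|\le r$. Its projection onto $F$ lies in a ball of radius $a\sqrt N$. On each fiber $\widehat{\boldsymbol\phi}$ is constant, so the fiber lies in an $(N-m)$-dimensional ball of radius $r$.

The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. By Fubini's theorem, the set has probability at most

$$\Big(\frac{\pi e}2\Big)^{N/2}\left[\Big(\frac Nm\Big)^m\Big(\frac N{N-m}\Big)^{N-m}\right]^{1/2}50^{-(N-m)}\le\Big(\frac{\pi e}{50}\Big)^{N/2}\le2^{-N}.$$

Here we used that the bracket is at most $2^N$, and that $N-m\ge N/2$.

By (18), with probability at least $1-2e^{-8}-2^{-N}>1/3$,

$$\mathrm{err}>\frac rk=\frac a{50\sqrt{2k}}\ge\frac a{200\sqrt m}.$$

This probability is an average over $\boldsymbol\phi$, so the same bound holds for some fixed $\boldsymbol\phi$, and hence for a fixed network. Substituting the value of $a$ and using $b\ge2d/5$ gives the second term in (9). ∎
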